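# Black Box Extrapolation Beyond the Lyapunov Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

*Black box probabilistic numerics* improves a numerical method by running it at several resolutions and extrapolating the output. Chaos obstructs this strategy. With a budget of $C$ steps, a solver of order $\alpha$ loses the true trajectory at time about $(\alpha/\lambda)\log C$, where $\lambda$ is the positive Lyapunov exponent. This paper shows that the obstacle can be removed by choosing the resolutions sequentially. The digits of the step size are tuned so that discretisation error throws the numerical solution onto the *past* of the true trajectory, which it then replays.

Consider any three-dimensional $C^s$ flow, $s\ge\alpha+2$, with a compactly supported ergodic measure of positive entropy, and any explicit Runge–Kutta solver of order $\alpha$. For almost every initial condition at which the solver is non-degenerate, extrapolation of replays has error at most $C^{-s+\varepsilon}e^{\lambda t}$ when $C$ is large. The horizon is thus multiplied by nearly $s/\alpha$, and no deterministic method can guarantee a better exponent, even with direct access to the vector field. In higher dimensions, with one positive and one zero exponent, we obtain an explicit order greater than $\alpha$ when the leading positive and negative exponents are known. The results assume exact arithmetic and that each run returns its whole trajectory.

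## 1 Introduction

Probabilistic numerics treats the output of a computation as data about an unknown quantity of interest [1]. Teymur et al. [2] observed that the data can be whole runs of an existing numerical method. Their *black box probabilistic numerics* (BBPN) fits a Gaussian process to runs at several resolutions and predicts the limit, following Richardson [3]. They proved that one order of convergence can be gained. Later work established acceleration to the order allowed by the smoothness of the problem [4] and reduced the number of runs required [5].

These guarantees concern a fixed quantity of interest as the resolution is refined. However, the most demanding example in [2] is chaotic, and for a chaotic system the main question is how far ahead the solution can be computed. The dependence of this horizon on step size, order and precision is well documented [6–8], and the established way to extend it is to write a better solver. Bayesian extrapolation has been applied to the *statistics* of chaotic flows [9]. We know of no result showing that extrapolation of a given solver can extend the horizon of a *trajectory* by any factor greater than one.

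This article gives such a result, using the sequential selection of resolutions that [2] proposed as future work. We call the method *replay extrapolation*. For typical initial conditions of a chaotic three-dimensional flow, and a non-degenerate solver, it has three properties: (1) it attains the best order of accuracy that any deterministic method can guarantee, up to the longest possible horizon; (2) it controls only the step size, and needs no knowledge of the equation or the solver beyond their smoothness and order; (3) it requires no uniform hyperbolicity or mixing, and applies for example to Euler's method on the Lorenz attractor. Its main limitations are that (1) the guarantees are asymptotic and assume exact arithmetic, and (2) in higher dimensions we treat only one unstable direction, and obtain the optimal order only under a further condition.

The ingredients have precedents. Small controls are used to target chaotic orbits in [10] and to prescribe their itineraries in [11]. Shadowing of numerical orbits is classical [12], and the smooth dependence of shadowing orbits on parameters is exploited in [13]. Connecting orbits through a Pesin block goes back to Katok [14]. What is new is to use the step size as the only control, aim at a trajectory that is itself unknown, and thereby solve the original initial value problem.

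Section 2 describes the obstacle and Section 3 the method. The guarantees are stated in Section 4 and discussed in Section 5. Proofs are in the appendices.

## 2 The Butterfly Barrier

Consider $\dot y=f(y)$, $y(0)=y_0\in\mathbb R^d$, with flow $\varphi_t$. The quantity of interest is $x_t:=\varphi_t(y_0)$. The solver is an explicit Runge–Kutta method of order $\alpha$, whose step of size $h$ is
$$\Psi_h=\varphi_h+h^{\alpha+1}g+O(h^{\alpha+2}). \tag{1}$$

**Assumption 1.**

- **(A1)** $f$ has bounded continuous derivatives of orders $0,\dots,s$, where $s\ge\alpha+2$.
- **(A2)** $\mu$ is a compactly supported ergodic invariant probability measure of positive entropy. Its Lyapunov exponents are $\lambda>0$ and $0$, both simple, and negative exponents, of which the largest is $-\kappa$.
- **(A3)** The solver is *non-degenerate* at $y_0$, meaning that
$$a:=\int_0^\infty \ell_t\,g(x_t)\,\mathrm dt\ne0.$$
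Here $u_0$ is a unit unstable vector at $y_0$, $u_t=D\varphi_t(y_0)u_0$, and $\ell_t$ is the row vector that satisfies $\ell_tu_t=1$ and annihilates the other Oseledets subspaces at $x_t$.

Statements made under Assumption 1 are asserted for $\mu$-almost every $y_0$ satisfying (A3). When $d=3$, the conditions on the exponents follow from positive entropy, by Ruelle's inequality for the flow and its inverse [15]. Condition (A3) says that the leading error excites the instability; Section 4.2 gives a simple test for it.

Under Assumption 1 the solver's error grows like $h^\alpha e^{\lambda t}$ (Lemma 10), so its horizon is $(\alpha/\lambda)\log(1/h)$. The convergence theorems of [2, 4, 5] use designs in which all resolutions are fixed multiples of one scale $h$. Such designs cannot move the horizon, whatever statistical model is fitted. Call $\tilde f$ a *rival* if $\|\tilde f-f\|_{C^s}\le1$, and write $\tilde x_t$ for its solution from $y_0$.

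**Proposition 2.** *Under Assumption 1, fix $\Gamma\ge1$, $\varepsilon>0$ and $\gamma\in(\alpha-1,\alpha)$, and let $t=(\gamma/\lambda)\log(1/h)$. For all small $h$ there is a rival on which every run with step size in $[h,\Gamma h]$ has the same output as on $f$ up to time $t+1$, and for which*
$$|\tilde x_t-x_t|\ge h^{s(\alpha-\gamma)+\varepsilon}.$$

The order that such data can guarantee therefore falls to zero as $t$ approaches the solver's own horizon. The proof is in Appendix E.

## 3 Methodology

Once a run has left the true trajectory, it continues to approximate other trajectories. Which ones it follows depends sensitively on $h$, and we exploit this dependence.

### 3.1 Notation and Setup

**Definition 3.** A *black box method* chooses pairs $(h,T)$ of positive reals, each possibly depending on earlier output, and receives the *run* $y_j=\Psi_h^j(y_0)$, $0\le j\le T/h$. Its *cost* is the total number of steps.

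The method cannot evaluate $f$, change the initial condition, restart the solver, or vary the step size within a run.

For $t\in[jh,(j+1)h]$, let $q(h,t)$ be the value at $t$ of the polynomial of degree less than $s$ through the points $(ih,y_i)$, $j\le i<j+s$.

The method has an integer parameter $M\ge4$ and a small parameter $\delta$. Put $N=\log(1/\delta)$. Every run has duration $N^2$. For $i=1,\dots,s$ and real $n\ge0$ define
$$I_i=[\delta^{M+3i},\delta^{M+3i-2}],\qquad \bar h_i=\delta^{M+3i-1},$$
$$\Lambda_k=\max(e^{\lambda k},e^{-\kappa k}),\qquad W_n=\{k\in\mathbb Z:\Lambda_k\le\delta^{-n}\}.$$
Thus the *window* $W_n$ extends from $-nN/\kappa$ to $nN/\lambda$. Let $\nu$ be the unit vector along the first step of the run with $h=\delta^M$, and let $\Sigma$ be the hyperplane through $y_0$ normal to $\nu$.

A *bundle* consists of $s$ pairs $(h_i,\tau_i)$ with $h_i\in I_i$ and $q(h_i,\tau_i)\in\Sigma$. Its samples and its *extrapolant* are
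$$z^i_k=q(h_i,\tau_i+k),\qquad \hat z_k=\sum_{i=1}^s\omega_iz^i_k,\qquad \omega_i=\prod_{j\ne i}\frac{h_j}{h_j-h_i}.$$
These are Richardson's weights, and $|\omega_i|\le2^s$ because the $I_i$ are well separated. Equivalently, $\hat z_k$ is the posterior mean at $h=0$ of a Gaussian process with a flat prior on a polynomial trend of degree $s-1$ [5, Remark 3]. The departure from standard BBPN is that each run is read at its own time offset $\tau_i$.

A bundle *passes test $n$* if its samples are defined on $W_n$ and
$$\max_{i,j}\max_{k\in W_n}|z^i_k-z^j_k|\le\delta,\qquad |\hat z_0-y_0|\le\delta^{n+3/4}. \tag{2}$$

### 3.2 Replay Extrapolation

The method rests on three facts. First, each $I_i$ contains a step size whose run leaves the true trajectory at the horizon, joins its past, and follows it through $y_0$ and onwards. Second, an approximation to the true trajectory on $W_n$ lets us find the leading digits of that step size, a few at a time. Third, when $d=3$, test $n+1$ recognises the runs that continue correctly on the larger window $W_{n+1}$.

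Suppose for now that $\lambda$ and $\kappa$ are known. Stage $n=0,\dots,sM-1$ starts from a *template* $(\xi_k)_{k\in W_n}$, where initially $\xi_0=y_0$.

**Search:** For each $i$, put $S_t=\bar h_i^{\alpha-1}e^{\lambda t}$. For each $\tau\in\delta^3\mathbb Z\cap[0,N^2]$, and each starting value $h$ in a grid on $I_i$ of spacing $\bar h_i\delta^{1+4\lambda/\kappa}$, do the following.

1. For $k\in W_n$ in increasing order, run the step sizes $h'=h+j\delta/S_{\tau+k}$ for all integers $|j|\le\delta^{-2/3}$. Replace $h$ by one that minimises $|q(h',\tau+k)-\xi_k|$.
2. Run the step sizes $h+j\delta^4/S_{\tau+\max W_n}$ for all integers $|j|\le\delta^{-4}$.

Trials with step size outside $I_i$, or time outside the run, are skipped.

**Selection:** Among these runs, choose any bundle that passes test $n+1$. Its extrapolant on $W_{n+1}$ is the next template. If no bundle passes, the procedure fails.

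The last template is the output $\hat x$.

**Unknown exponents:** Let $\hat t$ be the first integer with $|q(\delta^M,\hat t)-q(2\delta^M,\hat t)|\ge\delta$, and put $\hat\lambda=(\alpha M-1)N/\hat t$. Apply the procedure with $\hat\lambda$ in place of $\lambda$, and with each value $\hat\lambda j/N$, $N/\sqrt M\le j\le N^2$, in place of $\kappa$. Return the output for the smallest value that does not fail.

**Cost:** A stage makes $O(N^2\delta^{-9-4\lambda/\kappa})$ runs, each of at most $N^2\delta^{-M-3s}$ steps. The trial exponents have ratio at most $\sqrt M$. Hence a large budget $C$ is respected if
$$\delta=C^{-1/(M+4\sqrt M+3s+10)}. \tag{3}$$
Only crossings of $\Sigma$ close to $y_0$ can pass a test, and each run has $O(N^2)$ of these. The number of bundles to inspect is therefore $C^{O(1/\sqrt M)}$.

## 4 Theoretical Assessment

We first give the main guarantee and a matching lower bound. We then verify the hypotheses for the Lorenz equations, and finally consider higher dimensions.

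### 4.1 Three-Dimensional Flows

**Theorem 4.** *Let $d=3$ and let Assumption 1 hold. Fix $\varepsilon\in(0,1)$, and let $M$ be sufficiently large in terms of $\varepsilon$, $s$ and $\lambda/\kappa$. For all sufficiently large $C$, replay extrapolation with inputs $\alpha,s,M,C$ has cost at most $C$ and satisfies*
$$|\hat x_t-x_t|\le C^{-(s-\varepsilon)}e^{\lambda t}\qquad\text{for all integers }\ 0\le t\le\frac{s-\varepsilon}{\lambda}\log C.$$

The threshold for $C$ depends on the problem, including $y_0$. The proof is in Appendices A–C. Opening the black box cannot improve the exponent.

**Proposition 5.** *Under Assumption 1, fix $\varepsilon\in(0,1)$. For all large $C$ and any $C$ points of $\mathbb R^d$, there is a rival that agrees with $f$ at those points and satisfies*
$$|\tilde x_t-x_t|\ge C^{-(s+\varepsilon)}e^{\lambda t}\qquad\text{for }\ 1\le t\le\frac{s-\varepsilon}{\lambda}\log C.$$

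Apply this to the points at which a deterministic method evaluates $f$. The method cannot distinguish the two equations, so on one of them it errs by at least half this amount. The proof, in Appendix E, adapts the classical fixed-time argument [16].

### 4.2 The Lorenz Equations

Write $[f,g]=Dg\,f-Df\,g$, and for $d=3$ let $\Delta=\det(f,g,[f,g])$.

**Proposition 6.** *Let $d=3$ and let (A1) and (A2) hold. Then (A3) holds for $\mu$-almost every $y_0$ with $\Delta(y_0)\ne0$.*

**Corollary 7.** *Let the solver be Euler's method for the Lorenz equations with parameters $(10,28,8/3)$. For every $p>0$ there is a black box method with the following property. For almost every $y_0$ under the physical measure and all large budgets $C$, its error is at most $C^{-p}e^{\lambda t}$ at all integer times $0\le t\le(p/\lambda)\log C$.*

The horizon of Euler's method can thus be multiplied by any prescribed factor. Both results are proved in Appendix F.

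### 4.3 Higher Dimensions

With several contraction rates, our argument that the test identifies the past no longer applies. One can instead replay a part of the trajectory that ordinary extrapolation has already computed.

**Theorem 8.** *Let $d\ge3$ and let Assumption 1 hold. Put*
$$r=\min\Big\{s,\ \frac{s\alpha(\lambda+\kappa)}{s\lambda+\kappa}\Big\}.$$
*For each $\varepsilon\in(0,1)$ there is a black box method, using $\alpha,s,\lambda,\kappa$, whose error for all large budgets $C$ is at most $C^{-(r-\varepsilon)}e^{\lambda t}$ at all integer times $0\le t\le\lambda^{-1}(r-\varepsilon)\log C$.*

We always have $r>\alpha$. The optimal order $r=s$ is reached when $s\le\alpha+(\alpha-1)\kappa/\lambda$. The proof is in Appendix D.

## 5 Discussion

Teymur et al. [2] were surprised to find that a black box method could compete with purpose-built solvers. In the setting of Theorem 4, the black box restriction costs nothing in order or in horizon. This depends on the design, since the usual designs gain nothing at the horizon.

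The exhaustive searches make the method impractical as it stands, and step sizes must be resolved to a number of digits proportional to $\log C$. The proof supplies a computable error radius, $\delta^{sM}e^{\hat\lambda t}$, but we make no claim of statistical calibration.

Three questions remain open. One is whether a design fixed in advance can attain the same order. Another concerns initial conditions that are not typical for an invariant measure. The third concerns systems with several unstable directions, such as the Kuramoto–Sivashinsky equation on a large domain, where the multiple resolution parameters of [4, 5] may supply the extra controls.

# Supplementary Material

## A Preliminary Estimates

### A.1 Conventions

Throughout, $\delta\to0$, $N=\log(1/\delta)$, and all times are $O(N)$. Let $\eta>0$ be a small rational number. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le\delta^{-c\eta}Y$ for all small $\delta$, where $c$ is independent of $\delta$ and $\eta$. We write $X\approx Y$ if also $Y\lesssim X$. The notation absorbs constants, powers of $N$ and factors $\delta^{o(1)}$.

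We fix $\eta$ last, so small that $X\lesssim\delta^p$ implies $|X|\le\delta^{p'}$ for the finitely many pairs $p>p'$ that occur. Each induction over time uses a fixed hypothesis, so the losses do not accumulate.

Let $J(t,t')=D\varphi_{t-t'}(x_{t'})$ and $A_k=J(k+1,k)$. Let $\Pi^u_t=u_t\ell_t$, $\Pi^c_t$ and $\Pi^s_t$ be the unstable, neutral and stable Oseledets projections. The range of $\Pi^c_t$ is spanned by $f(x_t)$. The multiplicative ergodic theorem, in its tempered form [15], gives for almost every $y_0$
$$|u_t|\approx e^{\lambda t},\quad |\ell_t|\approx e^{-\lambda t},\quad \|J(t,t')\Pi^c_{t'}\|\lesssim1,\quad \|J(t,t')\Pi^s_{t'}\|\lesssim e^{-\kappa(t-t')}. \tag{4}$$
The last bound holds for $t\ge t'$, and for all $t,t'$ if $d=3$.

### A.2 The Solver

Put $e_\tau(x)=\int_0^\tau D\varphi_{\tau-\sigma}(\varphi_\sigma x)\,g(\varphi_\sigma x)\,\mathrm d\sigma$.

**Lemma 9.** *Under (A1), the following hold uniformly in the initial condition, in small $h$, in $t\ge0$ and in $\tau\in[0,1]$. Write $q=q(h,t)$.*

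*(a) $q(h,t+\tau)=\varphi_\tau(q)+h^\alpha e_\tau(q)+O(h^{\alpha+1})$.*

*(b) For each $x$ there is a polynomial $P_x(h,v)=D\varphi_1(x)v+O(|h|^\alpha+|h||v|+|v|^2)$, of degree less than $s$ and with uniformly bounded coefficients, such that if $v=q-x$ is small then*
$$q(h,t+1)=\varphi_1(x)+P_x(h,v)+O((h+|v|)^s).$$

*(c) $q(h,t)$ is continuous and piecewise $C^1$ in $h$, and*
$$\partial_hq(h,t+\tau)=(D\varphi_\tau(q)+O(h))\,\partial_hq(h,t)+\alpha h^{\alpha-1}e_\tau(q)+O((1+t)h^\alpha).$$

*Proof.* (a) Write $t=(j+\theta)h$ with $\theta\in[0,1)$. Then $q=\sum_{i<s}L_i(\theta)y_{j+i}$, where the $L_i$ are the Lagrange polynomials on $0,\dots,s-1$. By (1),
$$y_{j+i}=\varphi_{ih}(y_j)+ih^{\alpha+1}g(y_j)+O(h^{\alpha+2}),\qquad 0\le i<s. \tag{5}$$
Hence $q=\varphi_{\theta h}(y_j)+O(h^{\alpha+1})$, and likewise at time $t+\tau$. Between these times the transported local errors form a Riemann sum for $h^\alpha e_\tau(q)$, with error $O(h^{\alpha+1})$.

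(b) We follow Gragg [17]. Write $\Psi_h(y)=y+hF(y,h)$, where $F\in C^s$, and put $\rho=h+|v|$. Seek $Y(\tau)=\sum_{n<s}Y_n(\tau)$ on $[-1,2]$, where $Y_0(\tau)=\varphi_\tau(x)$, $Y_n$ is homogeneous of degree $n$ in $(h,v)$, $Y(0)=x+v$, and
$$h^{-1}(Y(\tau+h)-Y(\tau))=F(Y(\tau),h)+O(\rho^s). \tag{6}$$
Equating terms of degree $n$ gives a linear equation $Y_n'=Df(Y_0)Y_n+(\text{source})$. The source involves $Y_1,\dots,Y_{n-1}$, the terms $h^mY_{n-m}^{(m+1)}$ for $m\ge1$, and derivatives of $F$ of order at most $n$ at $(Y_0,0)$. By induction it is $C^{s-n}$ in $\tau$, so $Y_n\in C^{s+1-n}$. Taylor's theorem then gives (6).

By stability, a run started on $Y$ at relative time $-\theta h$ stays within $O(\rho^s)$ of $Y$. So does its interpolant, because the interpolation error for $Y_n$ is $O(\rho^nh^{s-n})$. The map $y\mapsto\sum_iL_i(\theta)\Psi_h^i(y)$ has derivative $I+O(h)$, and $q=Y(0)$, so this run starts within $O(\rho^s)$ of $y_j$. Therefore $q(h,t+1)=Y(1)+O(\rho^s)$. Take $P_x=Y(1)-\varphi_1(x)$. Its linear part in $v$ is $D\varphi_1(x)v$, and $P_x(h,0)=O(h^\alpha)$ by (a).

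(c) The interpolation stencil changes only when $t$ is a node, so $q$ is continuous and piecewise $C^1$. Since $(\Psi_h-\varphi_h)/h$ is jointly $C^{\alpha+2}$, we have $g\in C^2$, and the remainder in (1) has $y$-derivative $O(h^{\alpha+2})$ and $h$-derivative $O(h^{\alpha+1})$. With $G=f+h^\alpha g$, Taylor expansion gives
$$D\Psi_h\,G-G\circ\Psi_h=O(h^{\alpha+2}),\qquad \partial_h\Psi_h-G\circ\Psi_h=\alpha h^\alpha g+O(h^{\alpha+1}).$$
Consequently $Z_j=\partial_hy_j-jG(y_j)$ satisfies
$$Z_{j+1}=D\Psi_h(y_j)Z_j+\alpha h^\alpha g(y_j)+O((1+jh)h^{\alpha+1}). \tag{7}$$
Differentiating the interpolant at fixed $t$ gives
$$\partial_hq=\sum_iL_iZ_{j+i}+\frac th\sum_i\big(L_iG(y_{j+i})-h^{-1}L_i'y_{j+i}\big)+\sum_i(i-\theta)L_iG(y_{j+i}).$$
By (5) and $s\ge\alpha+2$, both parts of the middle sum equal $f(\varphi_{\theta h}y_j)+h^\alpha g(y_j)+O(h^{\alpha+1})$. The last sum is $O(h^{\alpha+1})$, because the weights $(i-\theta)L_i$ annihilate polynomials in $i$ of degree at most $s-2$. Thus $\partial_hq=(I+O(h))Z_j+O((1+t)h^\alpha)$. Summing (7) from $t$ to $t+\tau$ proves (c). ∎

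### A.3 Before the Horizon

**Lemma 10.** *Fix $b>0$ and suppose $h^\alpha e^{\lambda t}\le\delta^b$, with $t\ge0$. Then $|q(h,t)-x_t|\lesssim h^\alpha e^{\lambda t}$. If also $t\ge bN$, then $\ell_t(q(h,t)-x_t)=h^\alpha(a+o(1))$.*

*Proof.* By Lemma 9(a), $v_k=q(h,k)-x_k$ satisfies
$$v_{k+1}=A_kv_k+h^\alpha e_1(x_k)+O(|v_k|^2+h^\alpha|v_k|+h^{\alpha+1}). \tag{8}$$
Suppose $|v_j|\le\delta^{-b/4}h^\alpha e^{\lambda j}$ for $j<k$. The remainder at step $j$ is then $O(\delta^{b/(2\alpha)}h^\alpha e^{\lambda j})$. Variation of constants and (4) give $|v_k|\lesssim h^\alpha e^{\lambda k}$, which closes the induction. Multiplying (8) by $\ell_{k+1}$ and summing, with a final fractional step, gives
$$\ell_tv_t=h^\alpha\Big(\int_0^t\ell_\sigma g(x_\sigma)\,\mathrm d\sigma+o(1)\Big).$$
The rest of the integral defining $a$ is $\tilde O(e^{-\lambda t})$. ∎

## B Replays

This appendix holds in every dimension.

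### B.1 An Exact Solution That Loops Back in Time

**Lemma 11.** *Let $T_1=c_1N$, with $c_1>0$ fixed, and let $T_2=O(N)$. There are times $t_1=T_1+o(N)$, $t_2=T_2+o(N)$ and $\tau_*=t_1-t_2+O(1)$, and an exact solution $w_t$, with the following properties.*

*(i) $w_0-y_0=\beta(u_0+o(1))$, where $\beta/a>0$ and $|\beta|\approx e^{-\lambda t_1}$.*

*(ii) $|w_t-x_t|\lesssim e^{-\lambda(t_1-t)}$ for $0\le t\le t_1$, and $|w_{\tau_*+t}-x_t|\lesssim e^{-\kappa(t-t_2)}$ for $t\ge t_2$.*

*(iii) Let $J^w$ be the linearised flow along $w$ and $u^w_t=J^w(t,0)u_0$. There is a solution $\ell^w_t$ of the adjoint equation with $\ell^w_tu^w_t=1$ such that, for $0\le t'\le t$,*
$$|u^w_t|\approx e^{\lambda t},\qquad|\ell^w_t|\approx e^{-\lambda t},\qquad J^w(t,t')=u^w_t\ell^w_{t'}+\tilde O(1).$$

*(iv) $\ell^w_0=\ell_0+o(1)$, and $\int_0^t\ell^w_\sigma g(w_\sigma)\,\mathrm d\sigma=a+o(1)$ for $t\ge t_1$.*

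*Proof.* Fix $\tau_0>0$ such that $\Phi=\varphi_{\tau_0}$ is ergodic [18]. We use the following standard facts from Pesin theory [15, 19].

- There is a measurable function $K\ge1$ with $K(\Phi^{\pm1}p)\le e^\eta K(p)$. Almost every $p$ has an affine chart of radius $1/K(p)$ and distortion at most $K(p)$, whose coordinate subspaces are the unstable, neutral and stable subspaces.
- In these charts $D\Phi$ is everywhere within $O(\eta)$ of a block diagonal matrix. The unstable entry has modulus $e^{\tau_0\lambda+O(\eta)}$, and the remaining block has norm at most $e^{O(\eta)}$.
- There are $C^1$ discs $\mathcal W^u(p)$ and $\mathcal W^s(p)$, tangent to the unstable and stable subspaces and depending measurably on $p$. They satisfy $\Phi^{-1}\mathcal W^u(p)\subset\mathcal W^u(\Phi^{-1}p)$ and $\Phi\mathcal W^s(p)\subset\mathcal W^s(\Phi p)$. In the charts these maps contract by factors at most $e^{-\tau_0\lambda+O(\eta)}$ and $e^{-\tau_0\kappa+O(\eta)}$.

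*Three sets.* By Lusin's theorem, choose a compact set $B=\operatorname{supp}(\mu|_B)$ of positive measure on which $K$ is bounded, $f\ne0$, and the charts and discs vary continuously. For small $\sigma_0>0$, consider the $C^1$ hypersurfaces $H(p)=\bigcup_{|\sigma|\le\sigma_0}\varphi_\sigma\mathcal W^s(p)$. Shrink $B$ and restrict attention to a small closed box around it, in one fixed chart. Then, for all $p\in B$, $H(p)$ is a graph over the neutral and stable coordinates, and $\mathcal W^u(p)$ is a graph over the unstable coordinate, both of slope at most $1/10$. Each $\mathcal W^u(p)$ meets each $H(p')$ exactly once.

The closed set $Z_p=\{p'\in B:H(p')\cap H(p)\ne\emptyset\}$ is null. Indeed, as $t\to\infty$, $\varphi_tZ_p$ lies within $o(1)$ of the orbit arc $\varphi_{[-2\sigma_0,2\sigma_0]}(\varphi_tp)$. Passing to a convergent subsequence gives an orbit arc of measure at least $\mu(Z_p)$. An ergodic measure of positive entropy gives no mass to an orbit.

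We can therefore choose three points of $B$ whose graphs $H$ are disjoint, and hence ordered. They have relative neighbourhoods $B^-,B^0,B^+$ of positive measure whose graphs are ordered in the same way and uniformly separated. For $p\in B^0$ and $p^\pm\in B^\pm$, the two points $\mathcal W^u(p)\cap H(p^\pm)$ lie on opposite sides of $p$, at distances bounded below.

*The loop.* By Birkhoff's theorem there are times $t_1=T_1+o(N)$ and $t_2^\pm=T_2+o(N)$ in $\tau_0\mathbb Z$ with $x_{t_1}\in B^0$ and $x_{t_2^\pm}\in B^\pm$. The map $\varphi_{-t_1}$ sends the two points $\mathcal W^u(x_{t_1})\cap H(x_{t_2^\pm})$ to opposite sides of $y_0$ on the fixed $C^1$ curve $\mathcal W^u(y_0)$. Their distances from $y_0$ are $\approx e^{-\lambda t_1}$. The upper bound is the contraction above, and the lower bound follows from the Lipschitz constant of $\Phi$ in the charts.

Let $w_0$ be the point on the side given by the sign of $a$, and let $t_2$ be the corresponding time. Then $w_{t_1+\sigma}\in\mathcal W^s(x_{t_2})$ for some $|\sigma|\le\sigma_0$. Setting $\tau_*=t_1+\sigma-t_2$ proves (i) and (ii).

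*Linearisation.* Follow $w$ in the charts along $x_0,\dots,x_{t_1}$, and then in those along $x_{t_2},x_{t_2+\tau_0},\dots$. All have distortion $\lesssim1$. If $B$ and $\sigma_0$ are small, the derivative of the change of chart at the junction, including $\varphi_\sigma$, is within $\eta$ of the identity. So every transition matrix has the block form above, up to $O(\eta)$.

Write $z=(z^u,z^{cs})$, with norm $\max(|z^u|,|z^{cs}|)$. Each transition maps the cone $\{|z^{cs}|\le|z^u|\}$ into a uniformly narrower cone, stretching its vectors by $e^{\tau_0\lambda+O(\eta)}$. It stretches by at most $e^{O(\eta)}$ any vector whose image is outside the cone. Define $\ker\ell^w_t$ by pulling back $\{z^u=0\}$ from the last time considered. Its non-zero vectors remain outside the cone, so they grow by a factor $\lesssim1$. Meanwhile $u^w_t$ remains in the narrower cone, and is thus uniformly transverse to this kernel in the charts. This proves (iii).

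*Comparison with $x$.* Variation of constants, with (ii) and (iii), gives
$$\|J^w(t,0)-J(t,0)\|\lesssim e^{\lambda(2t-t_1)}\qquad(0\le t\le t_1).$$
At $t=t_1/2$ it follows that $u^w_t-u_t$ and $u^w_t\ell^w_0-u_t\ell_0$ are $\tilde O(1)$. Hence $|\ell^w_0-\ell_0|\lesssim e^{-\lambda t_1/2}$. By Gronwall's inequality there is a constant $L\ge\lambda$, depending only on $f$, such that
$$|\ell^w_tg(w_t)-\ell_tg(x_t)|\lesssim e^{Lt-\lambda t_1/2}\qquad(0\le t\le t_1/2).$$
Use this up to $t=\lambda t_1/(4L)$. Afterwards both integrands are $\tilde O(e^{-\lambda t})$. This proves (iv). ∎

### B.2 A Step Size That Follows the Loop

Let $\bar h$ be one of the $\bar h_i$, and put $S_t=\bar h^{\alpha-1}e^{\lambda t}$. Apply Lemma 11 with $T_1=(\alpha/\lambda)\log(1/\bar h)$, so that $|\beta|\approx\bar h^\alpha$ and $S_{t_1}\approx1/\bar h$.

**Lemma 12.** *There is $h_*\approx\bar h$ with $|q(h_*,t)-w_t|\lesssim\bar h^\alpha$ for $0\le t=O(N)$. Moreover, if $t\ge t_1$ and $|h-h_*|S_t\le\delta^{1/4}$, then*
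$$|q(h,t)-q(h_*,t)|\approx|h-h_*|S_t. \tag{9}$$

*Proof.* Let $h_0=(\beta/a)^{1/\alpha}$, and let the integer $k_1=O(N)$ exceed all times considered. For $h\in[h_0/2,2h_0]$ put $v_k=q(h,k)-w_k$, and define $R_k(h)$ by
$$v_{k+1}=J^w(k+1,k)v_k+h^\alpha e_1(w_k)+R_k(h).$$
Let $\tilde R_k$ be the radial projection of $R_k$ onto the ball of radius $\delta\bar h^\alpha$, and put $\zeta_k=h^\alpha e_1(w_k)+\tilde R_k$. By Lemma 11,
$$\ell^w_0v_0+\sum_{k<k_1}\ell^w_{k+1}\zeta_k=ah^\alpha-\beta+o(|\beta|).$$
The left side is continuous in $h$ and changes sign. Let $h_*$ be a zero.

At $h=h_*$, let $\tilde v$ solve the linear recursion with forcing $\zeta_k$ and initial value $v_0$. By Lemma 11(iii),
$$\tilde v_k=-u^w_k\sum_{k\le j<k_1}\ell^w_{j+1}\zeta_j+\tilde O(\bar h^\alpha)=\tilde O(\bar h^\alpha).$$
If $v_k=\tilde v_k$, then Lemma 9(a) gives $|R_k|\lesssim\bar h^{\alpha+1}$. The projection is then inactive, and $v_{k+1}=\tilde v_{k+1}$. Thus $v=\tilde v$, and Lemma 9(a) extends the bound to non-integer times.

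For (9), the hypothesis implies $h/h_*\to1$. Assume inductively that $|q(h',j)-w_j|\le\delta^{1/5}$ for all $j<k\le t$ and all $h'$ between $h$ and $h_*$. By Lemma 9(c), $D_j=\partial_hq(h',j)$ satisfies $D_0=0$ and
$$D_{j+1}=\big(J^w(j+1,j)+O(\delta^{1/5})\big)D_j+\alpha h'^{\,\alpha-1}\big(e_1(w_j)+O(\delta^{1/5})\big).$$
Hence $X=\max_{j\le k}|D_j|/S_j$ satisfies $X\lesssim1+\delta^{1/5}X$, so $X\lesssim1$. Integrating in $h'$ gives the upper bound in (9) and closes the induction.

Now multiply the recursion by $\ell^w_{j+1}$ and sum, with a final fractional step. Lemma 11(iv) gives
$$\ell^w_t\,\partial_hq(h',t)=\alpha h'^{\,\alpha-1}(a+o(1)).$$
Integrating in $h'$ and using $|\ell^w_t|\approx e^{-\lambda t}$ gives the lower bound. ∎

## C Proof of Theorem 4

### C.1 The Test

**Lemma 13.** *Let $d=3$ and $1\le n\le sM$. For small $\delta$, the following hold for every bundle.*

*(i) If $|z^i_k-x_k|\le\delta^2$ for all $i$ and all $k\in W_n$, then the bundle passes test $n$.*

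*(ii) If the bundle passes test $n$, then $|\hat z_k-x_k|\le\delta^{n+1/2}\Lambda_k$ for all $k\in W_n$.*

*Proof.* *A linear estimate.* Let $0\le n'\le n$, and let $k_-\le0\le k_+$ be the endpoints of $W_{n'}$. Suppose $r_{k+1}=A_kr_k+\zeta_k$ on this window. Solve for $\Pi^ur$ backwards from $k_+$, for $\Pi^sr$ forwards from $k_-$, and for $\Pi^cr$ outwards from $0$. Since $\nu\to f(y_0)/|f(y_0)|$, we have $|\Pi^cr_0|\lesssim|\nu\cdot r_0|+|\Pi^ur_0|+|\Pi^sr_0|$.

Take the weight $p_k=1$ or $p_k=\Lambda_k$, and put $\|r\|=\max_k|r_k|/p_k$. In both cases $\log p_k$ has slopes in $[-\kappa,\lambda]$ and does not decrease away from $0$. So (4) gives
$$\|r\|\lesssim\frac{|\Pi^ur_{k_+}|}{p_{k_+}}+\frac{|\Pi^sr_{k_-}|}{p_{k_-}}+|\nu\cdot r_0|+\|\zeta\|. \tag{10}$$

*An analytic family of shadows.* For complex $h$ consider
$$V_{k+1}=P_{x_k}(h,V_k),\qquad\Pi^uV_{k_+}=0,\quad\Pi^sV_{k_-}=0,\quad\nu\cdot V_0=0.$$
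By (10) with $p=1$, the linear problem has an inverse of norm $\lesssim1$. The nonlinear part is $O(|h|)$ at $V=0$ and has Lipschitz constant $O(|h|+|V|)$. The contraction principle gives a solution with $|V_k|\le1$ and $V_k(0)=0$, holomorphic on a disc in $h$ of radius $\gtrsim1$. By Cauchy's estimates and exactness of the weights $\omega_i$ on polynomials of degree less than $s$,
$$|V_k(h_i)|\lesssim h_i,\qquad\Big|\sum_i\omega_iV_k(h_i)\Big|\lesssim\max_ih_i^s\le\delta^{n+3}. \tag{11}$$

*Distance from the shadows.* Suppose $|z^i_k-x_k|\le\rho$ on $W_{n'}$ for all $i$, where $\rho\in\{\delta^2,\delta^{1/2}\}$. Put $r^i_k=z^i_k-x_k-V_k(h_i)$. Then $\nu\cdot r^i_0=0$, and Lemma 9(b) gives
$$r^i_{k+1}=A_kr^i_k+\zeta^i_k,\qquad|\zeta^i_k|\lesssim\rho|r^i_k|+\delta^{n+3}.$$
Apply (10) with $p=\Lambda$, using $\Lambda_{k_\pm}\approx\delta^{-n'}$, and absorb the term $\rho\|r^i\|$. This yields
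$$|r^i_k|\lesssim\rho\,\delta^{n'}\Lambda_k,\qquad|\zeta^i_k|\lesssim(\rho^2\delta^{n'}+\delta^{n+3})\Lambda_k. \tag{12}$$

For (i), take $\rho=\delta^2$ and $n'=n$. Then (11) and (12) give $|\hat z_0-y_0|\lesssim\delta^{n+2}$, so (2) holds.

For (ii), take $\rho=\delta^{1/2}$. The supposition holds on $W_0=\{0\}$ by (2). Assume that it holds on $W_{n'}$, and put $\hat r=\sum_i\omega_ir^i$. By (2) and (11), $|\hat r_0|\lesssim\delta^{n+3/4}$. By (12), $\hat r$ satisfies the linear recursion with forcing $\tilde O(\delta^{n'+1}\Lambda_k)$.

Since $d=3$, (4) gives $\|J(k,j)\|\lesssim\Lambda_k/\Lambda_j$ whenever $j$ lies between $0$ and $k$, for either sign of $k$. Solving outwards from $0$ therefore gives
$$|\hat z_k-x_k|\lesssim\delta^{n'+3/4}\Lambda_k\qquad(k\in W_{n'}). \tag{13}$$
The samples are within $O(\delta)$ of the extrapolant by (2), so $|z^i_k-x_k|\lesssim\delta^{3/4}$ on $W_{n'}$. By Lemma 9(a), and because $\varphi_{\pm1}$ are Lipschitz, the bound $\delta^{1/2}$ holds one step beyond each end. It thus holds on the next larger window. By induction (13) holds with $n'=n$, which proves (ii). ∎

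### C.2 The Search

Suppose first that the exponents are known. We show by induction that the template at stage $n$ satisfies $|\xi_k-x_k|\le\delta^{1/2}$ on $W_n$. This is clear for $n=0$.

Fix $i$, and apply Lemmas 11 and 12 with $\bar h=\bar h_i$ and $T_2=-(n+4)N/\kappa$. Consider a grid time $\tau$ within $\delta^3$ of $\tau_*$. For $k\in W_{n+1}$ we have $k-t_2\ge3N/\kappa-o(N)$. Hence $\tau+k\ge t_1$ and
$$|q(h_*,\tau+k)-x_k|\lesssim\delta^3. \tag{14}$$

At $k=\min W_n$ we have $\tau+k=t_1+4N/\kappa+o(N)$, so $S_{\tau+k}\approx\bar h^{-1}\delta^{-4\lambda/\kappa}$. The starting value nearest to $h_*$ therefore satisfies
$$|h-h_*|S_{\tau+k}\le\delta^{1/3}. \tag{15}$$

Step 1 preserves (15). Indeed, if (15) holds at $k$, then every trial lies in $I_i$ and within the range of (9). Some trial has $|h'-h_*|S_{\tau+k}\le\delta$, and so its output is within $\tilde O(\delta^{1/2})$ of $\xi_k$. The minimiser is at least as close. By (14) and the lower bound in (9), it satisfies $|h'-h_*|S_{\tau+k}\lesssim\delta^{1/2}$. This implies (15) at $k+1$.

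In step 2, some trial has $|h'-h_*|S_{\tau+\max W_n}\le\delta^4$. Passing from $W_n$ to $W_{n+1}$ multiplies $S$ by $O(\delta^{-1})$. Thus (9) and (14) give
$$|q(h',\tau+k)-x_k|\lesssim\delta^3\qquad(k\in W_{n+1}).$$
The true trajectory crosses $\Sigma$ transversally at time $0$. By Lemma 9(a) and continuity, this run crosses $\Sigma$ at a time $\tau+\tilde O(\delta^3)$. With that offset, its samples are within $\delta^2$ of $x_k$ on $W_{n+1}$.

This holds for every $i$, so some bundle passes test $n+1$ by Lemma 13(i). Whichever passing bundle is chosen, Lemma 13(ii) completes the induction. The output satisfies
$$|\hat x_t-x_t|\le\delta^{sM+1/2}e^{\lambda t}\qquad\text{for integers }0\le t\le sMN/\lambda. \tag{16}$$

### C.3 Unknown Exponents

Fix a small $b>0$. By Lemma 10, the runs with step sizes $\delta^M$ and $2\delta^M$ differ by less than $\delta$ while $\delta^{\alpha M}e^{\lambda t}\le\delta^{1+b}$, and by more than $\delta$ when this quantity is of order $\delta^{1-b}$. As $b$ is arbitrary, $\hat\lambda\to\lambda$. If $\sqrt M>\lambda/\kappa$, the trial value $\hat\kappa$ nearest to $\kappa$ converges to $\kappa$.

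Replacing $(\lambda,\kappa)$ by $(\hat\lambda,\hat\kappa)$ changes exponentials over times $O(N)$ by factors $\delta^{o(1)}$. All the preceding arguments therefore hold for $(\hat\lambda,\hat\kappa)$, and the procedure does not fail for these values.

The value actually selected is at most $\hat\kappa$, so its windows contain those for $\hat\kappa$. Its last bundle consequently passes test $sM$ for $(\hat\lambda,\hat\kappa)$, and Lemma 13(ii) gives (16) with $\hat\lambda$ in place of $\lambda$. By (3), the theorem follows once
$$\frac{sM}{M+4\sqrt M+3s+10}>s-\varepsilon.\qquad∎$$

## D Proof of Theorem 8

**Ordinary extrapolation:** Let $T_0=\lfloor s\alpha MN/(s\lambda+\kappa)\rfloor$, so that $\delta^{\alpha M}e^{\lambda T_0}$ is of the order of a positive power of $\delta$. For $0\le k\le T_0$, let $\bar x_k$ be the polynomial extrapolation to $h=0$ of the values $q(j\delta^M,k)$, $j=1,\dots,\alpha s$. We claim that
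$$|\bar x_k-x_k|\lesssim\delta^{sM}e^{\lambda k}+(\delta^{\alpha M}e^{\lambda k})^s\lesssim\delta^{rM}e^{\lambda k}. \tag{17}$$

Define polynomials in $h$ by $U_0=0$ and $U_{j+1}=P_{x_j}(h,U_j)$. Let $R^\alpha e^{\lambda k}=\delta^{c'\eta}$, where $c'$ is a large constant. The induction of Lemma 10 gives $|U_j|\lesssim|h|^\alpha e^{\lambda j}$ and $|U_j|\le1$, for $j\le k$ and complex $|h|\le R$. By Cauchy's estimates, the extrapolated value of $U_k$ is
$$O\big((\delta^M/R)^{\alpha s}\big)\lesssim(\delta^{\alpha M}e^{\lambda k})^s.$$
By Lemmas 9(b) and 10, each of the actual runs satisfies
$$|q(h,k)-x_k-U_k(h)|\lesssim\sum_{j<k}e^{\lambda(k-j)}(h+h^\alpha e^{\lambda j})^s.$$
These two bounds give the first inequality in (17). For the second, divide by $e^{\lambda k}$ and note that the left side is largest at $k=T_0$.

**Replays:** Put $n_0=rM-s\alpha M\lambda/(s\lambda+\kappa)$, which is a positive multiple of $M$. Then $\delta^{rM}e^{\lambda T_0}\approx\delta^{n_0}$, $n_0\le sM$ and $n_0N/\kappa\le T_0+1$. Take $M$ large, and run the procedure up to test $\lfloor n_0\rfloor-3$, with three changes.

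- The index $k$ now refers to $x_{T_0+k}$, and $\bar x_{T_0}$ replaces $y_0$ in $\Sigma$, in (2) and in the first template.
- The normal $\nu$ is the direction of the step at time $T_0$ of the run with $h=\delta^M$. By Lemma 10 and $|f(x_{T_0})|\gtrsim1$, it is within $o(1)$ of the flow direction.
- Test $n$ also requires $|z^1_k-\bar x_{T_0+k}|\le\delta$ for all $k\le0$ in $W_n$.

By (17), every $\bar x_j$ has error $\tilde O(\delta^{n+3})$. In the proof of Lemma 13 we now have $|\nu\cdot r^i_0|\lesssim\delta^{n+3}$, which leaves (12) unchanged. So part (i) still holds.

Part (ii) used $d=3$ only for $k<0$. For those $k$, the extra requirement places the samples and the extrapolant within $O(\delta)$ of the true trajectory. The induction therefore goes through. It gives the conclusion of (ii) for $k\ge0$, and a template accurate to $\delta^{1/2}$ on the whole window. Appendix C.2 applies with $T_2=T_0-(n+4)N/\kappa$ and offset $\tau_*+T_0$.

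Output $\bar x_t$ for $t\le T_0$, and the last template afterwards. The error is $\tilde O(\delta^{rM-4}e^{\lambda t})$ for $t\le(rM-5)N/\lambda$. The cost is at most $\delta^{-(M+3s+10+4\lambda/\kappa)}$. Equate this to $C$ and take $M$ large. ∎

## E Proofs of Propositions 2 and 5

### E.1 Absence of Close Returns

**Lemma 14.** *For almost every $y$ there is $c>0$ such that $|\varphi_Ry-y|\ge c\min(|R|,e^{-\eta|R|})$ for all real $R$.*

*Proof.* Almost every point is neither periodic nor stationary, which deals with bounded $R$. By time reversal it suffices to treat large positive $R$.

Let $\mathsf h>0$ be the entropy. Let $B_n(y,\rho)$ be the set of points whose orbits stay within $\rho$ of that of $y$ during $[0,n]$. Fix $\zeta>0$. By the Brin–Katok theorem [20], there are $\rho>0$ and a set $Y$ of measure greater than $1-\zeta$ such that, uniformly for $y\in Y$ and large $n$,
$$\mu(B_n(y,\rho/2))\ge e^{-(\mathsf h+\zeta)n},\qquad\mu(B_n(y,3\rho))\le e^{-(\mathsf h-\zeta)n}.$$

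Let $E_n$ consist of the $y\in Y$ with $|\varphi_Ry-y|\le e^{-\eta(n-1)}$ for some $R\in[n-1,n]$. Split it into a bounded number of classes, within each of which $R$ varies by at most $\rho/\|f\|_\infty$. By the lower bound on measures, each class is covered by at most $e^{(\mathsf h+\zeta)n}$ sets $B_n(y,\rho)$ centred in that class.

Put $\theta=\min(1/2,\eta/(2\|Df\|_\infty))$. After its return, a point of $E_n$ repeats its initial orbit to within $o(1)$ for time $\theta n+1$. So a point of $B_n(y,\rho)$ in the same class as $y$ lies in $B_{(1+\theta)n}(y,3\rho)$. Therefore
$$\mu(E_n)=O\big(e^{(\mathsf h+\zeta)n-(\mathsf h-\zeta)(1+\theta)n}\big),$$
which is summable for small $\zeta$. Apply the Borel–Cantelli lemma and let $\zeta\to0$. ∎

### E.2 Construction of Rivals

Call $t'\ge0$ *good* if Lemma 14 holds at $x_{t'}$ with a fixed small $c$. We may take $0$ to be good. By Birkhoff's theorem, good times up to $O(N)$ have gaps $o(N)$. For good $t'$,
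$$|x_t-x_\sigma|\gtrsim\min(|t-\sigma|,1)\qquad\text{for all }\sigma\in[t',t'+1]. \tag{18}$$

Choose a unit vector $\mathbf e$ with $\ell_{t'}\mathbf e=|\ell_{t'}|$. There is $\sigma_0\in(0,1/2)$, depending only on $f$, such that $\ell_t\mathbf e\ge|\ell_{t'}|/2$ for $|t-t'|\le2\sigma_0$. Fix $b>0$ and let $\rho\le\delta^b$. Take $\gtrsim1/\rho$ disjoint balls of radius $\rho$, with centres $p_j$ on the arc $x_{[t',t'+\sigma_0]}$. Let $\chi\ge0$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. For a small constant $c_0$,
$$\tilde f(y)=f(y)+c_0\rho^s\sum_j\chi\big((y-p_j)/\rho\big)\,\mathbf e$$
is a rival. The difference $v=\tilde x-x$ satisfies
$$\dot v=Df(x_t)v+O(|v|^2)+(\tilde f-f)(\tilde x_t).$$

While $|v|\le\delta^{b/2}$, the last term vanishes for $|t-t'|>2\sigma_0$, by (18). Inside that interval $|v|=O(\rho^s)$, so $\tilde x$ spends time $\gtrsim\rho$ in the inner half of each ball. Hence
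$$\int\ell_t(\tilde f-f)(\tilde x_t)\,\mathrm dt\gtrsim\rho^se^{-\lambda t'}.$$
The induction of Lemma 10 shows that the quadratic term is negligible while $\rho^se^{\lambda(t-t')}\le\delta^b$. For such $t\ge t'+1$,
$$|\tilde x_t-x_t|\approx\rho^se^{\lambda(t-t')}. \tag{19}$$

**Proposition 5:** Take $\delta=1/C$, $t'=0$ and $b=\varepsilon/2$. With $\rho$ a small multiple of $1/C$, the arc carries $2C$ disjoint balls. At least $C$ of them contain none of the given points. Use these balls in (19). ∎

**Proposition 2:** Take $\delta=h$, a good time $t'\in[t-o(N),t-1]$, and $\rho_0=h^\alpha e^{\lambda t}=h^{\alpha-\gamma}$. Let $h'\in[h,\Gamma h]$, $0\le t''\le t+1$ and $\sigma\in[t',t'+1]$. We claim that
$$|q(h',t'')-x_\sigma|\gtrsim\rho_0.$$
If $|t''-\sigma|\ge\rho_0^{2/3}$, this follows from (18) and Lemma 10. Otherwise, since $\ell_{t''}f(x_{t''})=0$, Lemma 10 gives
$$\ell_{t''}\big(q(h',t'')-x_\sigma\big)=h'^{\,\alpha}(a+o(1))+\tilde O(e^{-\lambda t}\rho_0^{4/3}),$$
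and the claim follows from $|\ell_{t''}|\approx e^{-\lambda t}$.

The solver evaluates $f$ only within $O(h)$ of its output, and $h/\rho_0$ is a positive power of $h$. So there is $\rho\approx\rho_0$ for which the balls contain no evaluation point of any of these runs. Apply (19). ∎

## F Non-Degeneracy

**Proof of Proposition 6.** Put $A(t)=\int_t^\infty\ell_\sigma g(x_\sigma)\,\mathrm d\sigma$. Condition (A3) fails at $x_t$ exactly when $A(t)=0$. The adjoint equation gives
$$A'(t)=-\ell_tg(x_t),\qquad A''(t)=-\ell_t[f,g](x_t).$$
Since $\ell_t\ne0$ annihilates $f(x_t)$, these derivatives cannot both vanish when $\Delta(x_t)\ne0$. Zeros of $A$ at such times are therefore isolated. Fubini's theorem and the invariance of $\mu$ finish the proof. ∎

**Proof of Corollary 7.** Cut the Lorenz field off smoothly outside a neighbourhood of a trapping region. This does not affect runs with small step size, and gives (A1) for every $s$. The physical measure is ergodic and has positive entropy [21, 22], so (A2) holds.

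For Euler's method $g=-\tfrac12Df\,f$ and $[f,g]=-\tfrac12D^2f(f,f)$, so $\Delta$ is a polynomial. At the point $(0,1,0)$,
$$f=(10,-1,0),\qquad Df\,f=(-110,281,10),\qquad D^2f(f,f)=(0,0,-20),$$
which gives $\Delta=-13500$. Thus $\Delta\not\equiv0$.

Suppose $\mu\{\Delta=0\}>0$. By ergodicity and analyticity in time, $\Delta$ vanishes along almost every orbit. So $\mu$ is carried by the common zero set of $\Delta$ and its iterated derivatives along $f$, which is a proper invariant algebraic set. The Lorenz system has no invariant algebraic surface at these parameters [23], so this set has dimension at most one. A flow on such a set has zero entropy, which is a contradiction.

Hence (A3) holds almost everywhere by Proposition 6. Apply Theorem 4 with $s\ge\max(3,p+1)$. ∎
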